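# The Largest Alphabet for Closed-Form Variational Inference on Factor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor graphs assembled from a bilinear factor, a Gaussian factor, a Gamma factor, an exponential link and an equality node are known to admit closed-form mean-field message passing. We determine every positive factor that can be added to these five. A factor keeps inference in elementary closed form if and only if its logarithm is a finite sum of terms $P(x,\log\gamma)\,\gamma^{s}e^{Q(x)}$. Here $x$ collects its real ports, $\gamma$ collects its precision ports, $P$ is a polynomial, and $Q$ is a quadratic with concave real part. Necessity assumes no smoothness and permits arbitrary special functions of the variances and shapes. Every graph over this alphabet has closed-form messages and marginal updates, and the mean-field assumption can be dropped, including across non-conjugate factors. It follows that the only links able to replace the exponential are exponentials of quadratics.

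## 1 Introduction

A deterministic programming language is easy to extend, since any routine that can be evaluated may join its library. A probabilistic language with closed-form inference is more demanding. A new building block must be integrated against every belief that its neighbors can supply.

Lukashchuk et al. (2026a) proposed such a language with five letters. Their Theorems 1 and 2 give closed-form messages and closed-form marginal equations for properly typed graphs under full mean-field factorization. Modelers soon want more. An expert in an ensemble may be reliable only within a band of inputs, or periodically. Its precision may be correlated with its bias. One may prefer a softplus or logistic gate to the exponential. At present each request calls for a new calculation, and a failed calculation proves nothing.

This raises the question: *which factors can join the language without destroying closed-form inference?* We answer it with a necessary and sufficient condition. We keep the division of Lukashchuk et al. (2026a) into an *alphabet* (Section 2), a *grammar* (Section 3) and a *runtime* (Section 4). The algebraic arguments are in the appendices.

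Our contributions are these:

1. We identify the largest closed-form alphabet of positive factors that extends the five letters (Theorem 1). The main work is to prove that nothing else can be added.
2. We extend the closed-form message and marginal theorems to this alphabet, and from mean-field beliefs to arbitrary Gaussian blocks (Theorems 2 and 3).
3. We classify the admissible links (Corollary 1) and decide the status of several common nonlinearities (Section 6).

## 2 The Alphabet

The five known letters are the softdot $\mathcal N(z\mid w^\top\phi,\tau^{-1})$, the normal factor $\mathcal N(y\mid\mu,\tau^{-1})$, the gamma factor $\mathcal G(\gamma\mid\alpha,\beta)$ with clamped shape, the exponential link $\delta(\gamma-e^z)$, and the equality node.

A candidate letter is a factor $f(x,\gamma)>0$ with real ports $x=(x_i)$ and positive precision ports $\gamma=(\gamma_j)$. We put $z=\log\gamma$ and $\xi=(x,z)\in\mathbb R^n$, and call $V(\xi)=-\log f(x,e^z)$ the *energy*. We assume that $V$ is *moderate*, meaning $\int|V|e^{-\epsilon|\xi|^2}d\xi<\infty$ for every $\epsilon>0$. This says only that all its Gaussian averages exist. Energies that agree almost everywhere are identified.

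A converse requires a precise meaning of "closed form", and we use Liouville's. A holomorphic function of $t$ is *elementary* if, on some disc, it belongs to a field of meromorphic functions obtained from $\mathbb C(t)$ in finitely many steps. Each step adjoins an algebraic element, or the exponential or logarithm of an element already present. The function is *Liouvillian* if arbitrary antiderivatives may also be adjoined. This admits, for example, the normal distribution function $\Phi$.

A real port carries a belief $\mathcal N(m_i,v_i)$. A precision port carries a belief $\mathcal G(\alpha_j,\beta_j)$ on $\gamma_j$ or, when an exponential link drives it, a Gaussian belief on $z_j$. A *typing* makes this choice for each precision port. The means and the rates are the *location parameters*.

**Definition 1 (Closed-form factor).** A factor is *closed form* if the following holds for product beliefs $q$ under every typing, with all shapes above some threshold. The average energy $\mathbb E_q[V]$ is finite, and it is an elementary function of each location parameter for almost every value of the remaining parameters.

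This formalizes the Q-conjugacy requirement that expected log-factors be available in closed form. It places no restriction on the dependence on variances and shapes, so gamma and digamma functions of the shapes are allowed.

Let $\mathcal E_n$ be the set of finite sums

$$\sum_k P_k(\xi)\,e^{Q_k(\xi)},\qquad Q_k(\xi)=-\tfrac12\xi^\top A_k\xi+b_k^\top\xi, \tag{1}$$

with complex polynomials $P_k$, complex vectors $b_k$ and complex symmetric matrices $A_k$. We take the $Q_k$ distinct and the $P_k$ nonzero. The representation is then unique, because such exponentials are linearly independent over the rational functions. Let $\mathcal E_n^+$ be the subset in which every $\operatorname{Re}A_k$ is positive semidefinite.

Two standard integrals evaluate averages of these functions. For $\operatorname{Re}A\succeq0$,

$$\mathbb E_{\mathcal N(m,\Sigma)}[Pe^{Q}]=P(\partial_b)\,\frac{\exp\!\big(Q(m)+\tfrac12(b-Am)^\top(\Sigma^{-1}+A)^{-1}(b-Am)\big)}{\sqrt{\det(I+\Sigma A)}}, \tag{2}$$

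where the root is continued from $A=0$. For $\alpha+\operatorname{Re}s>0$,

$$\mathbb E_{\mathcal G(\alpha,\beta)}[\gamma^s\log^k\gamma]=\partial_s^k\Big(\frac{\Gamma(\alpha+s)}{\Gamma(\alpha)}\,\beta^{-s}\Big). \tag{3}$$

Our main result says that these two integrals exhaust the possibilities.

**Theorem 1 (The largest alphabet).** *A positive factor with moderate energy is closed form if and only if*

$$-\log f(x,\gamma)=\sum_{k=1}^N P_k(x,\log\gamma)\,\exp\!\big(-\tfrac12x^\top A_kx+b_k^\top x\big)\prod_j\gamma_j^{\,s_{kj}} \tag{4}$$

*for some $N$, complex polynomials $P_k$, complex $b_k$ and $s_{kj}$, and complex symmetric $A_k$ with $\operatorname{Re}A_k\succeq0$.*

*Proof.* Sufficiency follows from (2) and (3).

For necessity, first type every port as Gaussian. Proposition 2 (Appendix C) gives $V\in\mathcal E_n^+$. Write $V$ as in (1). It remains to show that row $j$ of each $A_k$ vanishes when $\xi_j$ is a log-precision.

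Type port $j$ as Gamma and all other ports as Gaussian. Let $h(\xi_j)\in\mathcal E_1^+$ be the average of $V$ over the other ports. For almost all of their parameters, the Gamma average of $h$ is elementary in the rate for almost every large shape. By Proposition 3 (Appendix D), all exponents of $h$ are then linear. Hence the fully Gaussian average $U$ of $V$ has only linear exponents as a function of $m_j$, for almost all values of the other parameters.

Put $D=\operatorname{diag}(v)$. By (2), $U$ has the form (1) in $m$, with parameters

$$\tilde A_k=A_k(I+DA_k)^{-1},\qquad \tilde b_k=(I+A_kD)^{-1}b_k .$$

These pairs are distinct, since $I-D\tilde A_k=(I+DA_k)^{-1}$. The polynomial coefficients are nonzero, since Gaussian averaging is injective. Linear independence of exponentials shows that, for almost every choice of the other means, no exponent in $m_j$ cancels.

Thus $(\tilde A_k)_{jj}=0$ for almost every $v$, and so identically as a rational function of $v$. Its expansion at $v=0$ is

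$$(A_k)_{jj}-\sum_i (A_k)_{ji}^2\,v_i+O(|v|^2).$$

Every entry of row $j$ is therefore zero. ∎

The softdot, normal and gamma factors are instances of (4) with $A_k=0$, $b_k=0$ and $s_{kj}\in\{0,1\}$. Complex $b_k$ give periodic energies, and nonzero $A_k$ give localized ones.

Any extension of the five letters has to meet Definition 1. Indeed, attach to each port of $f$ a normal prior, a gamma prior, or an exponential link fed by a normal prior. All other terms in the free energy of this graph are elementary in the location parameters. So each factor outside (4) already fails on a star-shaped graph.

## 3 The Grammar

We compose factors of the form (4), exponential links and equality nodes into terminated Forney-style factor graphs. Real edges attach to real ports and positive edges to precision ports. Cycles are allowed. We require only that the delta functions, including observations, be non-redundant, so that their product is defined. We call the result a *model*.

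In logarithmic coordinates, an exponential link says that two edges carry the same number, just as an equality node does. Integrating out the deltas leaves one coordinate $\xi_i$ for each unobserved group of scalar edges joined in this way. The Jacobians add a linear term to the energy, which we count as one more factor.

Identifying or clamping coordinates is a real affine substitution, and such substitutions preserve $\mathcal E^+$. The unnormalized posterior is therefore

$$\exp\Big(-\sum_aV_a(\xi)\Big),\qquad V_a\in\mathcal E^+ . \tag{5}$$

Let $Z$ be its integral. A variable that feeds several exponential links, or two ports of the same factor, needs no separate treatment.

Call a coordinate *flat* if its row vanishes in every matrix $A_k$ occurring in (5). A coordinate that enters the positive factors only through precision ports is flat. In a model over the original five letters, every coordinate is flat.

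## 4 The Runtime

### 4.1 Declaring beliefs

The modeler partitions the coordinates into blocks and sets $q=\prod_Bq_B$. Each block is of one of two kinds:

1. Any set of coordinates, with a full-covariance Gaussian belief.
2. A single flat coordinate $\xi_i$, with $e^{\xi_i}\sim\mathcal G(\alpha_i,\beta_i)$ and $\alpha_i+\operatorname{Re}(b_k)_i>0$ for all terms of (5).

The condition on the shape is automatic for the original letters. Blocks may span non-conjugate factors, and a single block may contain the whole model.

### 4.2 Computing messages

The variational message from factor $a$ to block $B$ is given by $\log\mu_{a\to B}=-\mathbb E_{q_{\setminus B}}[V_a]$.

**Theorem 2 (Closed-form messages).** *For every model and every such partition, each log-message belongs to $\mathcal E^+$. It has no more exponential terms, and no higher polynomial degree, than $V_a$. Its coefficients are given explicitly by (2) and (3).*

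*Proof.* Consider one term $Pe^Q$. A flat coordinate enters it only through products $\xi_i^ke^{s\xi_i}$, which (3) averages. Apply (2) to the Gaussian coordinates outside $B$. Their linear coefficient is affine in $\xi_B$, so the result is a single term $\tilde P(\xi_B)e^{\tilde Q(\xi_B)}$ with $\deg\tilde P\le\deg P$ and $\deg\tilde Q\le2$. Averaging the bound $|e^{Q}|\le e^{\operatorname{Re}b^\top\xi}$ shows that $\operatorname{Re}\tilde Q$ is bounded above by an affine function. It is therefore concave. ∎

### 4.3 Computing marginals

Both kinds of belief are exponential families with constant base measure in $\xi$. Write $\eta_B$ for the natural parameters and $\mathbf F(\eta_B)$ for the Fisher matrix. The entropies are $\frac12\log\det(2\pi e\Sigma_B)$ and $\log\Gamma(\alpha)+\alpha-\alpha\psi(\alpha)$, where $\psi$ is the digamma function. In both cases the gradient of the entropy is $-\mathbf F(\eta_B)\eta_B$.

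**Theorem 3 (Closed-form marginals).** *For every model and every such partition, the free energy*

$$F[q]=\sum_a\mathbb E_q[V_a]-\sum_B\mathbb H[q_B]\ \ge\ -\log Z$$

*and all its derivatives are finite expressions in elementary, gamma and polygamma functions. Its stationary points are the solutions of the closed-form equations*

$$\eta_B=\mathbf F(\eta_B)^{-1}\,\nabla_{\eta_B}\mathbb E_{q_B}\Big[\sum_a\log\mu_{a\to B}\Big]. \tag{6}$$

*If the product of the incoming messages is proportional to a member of the family of $B$, then (6) sets $q_B$ equal to that member.*

*Proof.* The inequality is Jensen's. The expressions come from (2), (3) and the two entropies. Setting $\nabla_{\eta_B}F=0$ gives (6). If the sum of the log-messages is $\lambda^\top T(\xi_B)$ plus a constant, where $T$ is the sufficient statistic, then the gradient in (6) is $\mathbf F(\eta_B)\lambda$. ∎

For the original letters with independent ports, the log-messages are quadratic on real ports and lie in the span of $1,\log\gamma,\gamma$ on precision ports. Read on the other side of an exponential link, the messages are log-normal and log-gamma. The two choices of family for a linked coordinate give the Gaussian and Gamma fixed-point equations. This recovers the closed-form conclusions of Lukashchuk et al. (2026a, Theorems 1 and 2). As in that work, (6) must in general be solved iteratively. We make no claim about the convergence of a particular schedule.

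## 5 Expressiveness

The enlarged alphabet contains the original one, so it can express every model built there. Theorem 1 also tells us which new gates it can express.

**Corollary 1 (Admissible links).** *Let $g:\mathbb R\to(0,\infty)$ be continuous. The gated factor $\mathcal N(y\mid\mu,g(z)^{-1})$ is closed form if and only if $g(z)=\exp(az^2+bz+c)$ with $a\le0$.*

*Proof.* Up to a constant, the energy is $\frac12g(z)(y-\mu)^2-\frac12\log g(z)$. For the stated links it has the form (4). Conversely, suppose it has that form. Setting $y-\mu$ to $0$ and then to $1$ shows that $\log g$ and $g$ both lie in $\mathcal E_1^+$. So $g$ extends to a zero-free entire function of order at most two. By Hadamard's factorization theorem $\log g$ has degree at most two, and $g\in\mathcal E_1^+$ forces $a\le0$. ∎

A practitioner may be willing to evaluate $\Phi$ and similar integrals. For one Gaussian port, the first step in the proof of Theorem 1 also covers this wider notion.

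**Proposition 1 (One Gaussian port).** *Let $V$ be moderate on $\mathbb R$, and let $U(m,v)=\mathbb E_{\mathcal N(m,v)}[V]$. The following are equivalent:*

- *(a) $U(\cdot,v)$ is Liouvillian for uncountably many $v$.*
- *(b) As a distribution, $V$ is annihilated by a product of nonzero operators $p\,\partial_x+qx+r$ with $p,q,r\in\mathbb C$.*
- *(c) $U(\cdot,v)$ is Liouvillian for every $v>0$.*

*When these hold, for all but finitely many $v$ the function $U(\cdot,v)$ is elementary only if it belongs to $\mathcal E_1$.*

The proof is in Appendix B.

## 6 Application

### 6.1 Correlated and localized gates

Consider a precision-gated expert with residual $r=y-\mu$ and score $z$, and let $(r,z)$ be jointly Gaussian under $q$. Equation (2) gives

$$\mathbb E[e^zr^2]=e^{m_z+\Sigma_{zz}/2}\big[(m_r+\Sigma_{rz})^2+\Sigma_{rr}\big].$$

The mean-field rule is the case $\Sigma_{rz}=0$. The link $e^{-z^2/2}$ instead trusts the expert only near $z=0$. With $\kappa=1+\Sigma_{zz}$,

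$$\mathbb E[e^{-z^2/2}r^2]=\frac{e^{-m_z^2/(2\kappa)}}{\sqrt\kappa}\Big[\Big(m_r-\frac{\Sigma_{rz}m_z}{\kappa}\Big)^2+\Sigma_{rr}-\frac{\Sigma_{rz}^2}{\kappa}\Big].$$

By Theorems 2 and 3, both gates can be stacked to any depth.

### 6.2 Common nonlinearities

| Energy term | Gaussian average |
|---|---|
| $x^ke^{bx}$, $\cos x$, $e^{-x^2}$ | elementary |
| $\max(x,0)$, $\Phi(x)$, $\log(1+x^2)$ | Liouvillian, but fails Definition 1 |
| logistic, $\tanh$, softplus, $\log\Phi$ | not Liouvillian, except for at most countably many $v$ |

The first row has the form (4).

The functions in the second row are annihilated by $x\partial^2$, $(\partial+x)\partial$ and $\partial^2(x+i)(x-i)\partial$, respectively. None belongs to $\mathcal E_1$: the first and third are not entire, and $\Phi$ is not elementary.

Each function in the third row has a meromorphic derivative with infinitely many poles. For $\log\Phi$, note that $\Phi$ has infinitely many complex zeros, since Hadamard's theorem would otherwise put it in $\mathcal E_1$. A solution of a linear differential equation with polynomial coefficients has only finitely many singular points, so condition (b) fails.

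## 7 Related Work

The closest work is Lukashchuk et al. (2026a), from which we take the five letters and the language analogy. It builds on Q-conjugacy (Lukashchuk et al., 2024). Both papers exhibit tractable factors, and neither classifies them.

The integrals (2) and (3) are classical. Mobahi (2016) collects Gaussian averages of polynomials and radial basis functions. Thompson et al. (2026) use sums of terms $\eta^re^{a\eta}$ as a sufficient condition for closed-form expected log-likelihoods. Frey and Hinton (1999) use the formulas for rectified and probit units. Pirjol (2026) evaluates logistic-normal integrals exactly on grids of means, which is compatible with Section 6.2. Orbanz (2009) proves a converse for a different notion, closed-form maps from data to exact posterior parameters. We know of no earlier converse for variational factors.

Equation (6) is the usual natural-gradient condition (Knowles and Minka, 2011; Khan and Rue, 2023), and full-covariance Gaussian beliefs are standard (Opper and Archambeau, 2009). Theorem 3 adds that the condition stays explicit throughout the language. Lukashchuk et al. (2026b) go beyond mean field in another way, by projecting exact belief-propagation log-messages. For a normal factor with Gamma precision, that message has a Student-$t$ energy, which belongs to the second row of our table.

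Our proofs borrow three ideas. The passage from the heat equation to Burgers' equation is the Cole–Hopf transformation (Hopf, 1950). The analysis of its poles follows the Painlevé test of Weiss et al. (1983). The replacement of iterated antiderivatives by moments appears in Chen (2022, Lemma 2.10).

## 8 Conclusion

The five-letter language has a largest extension by positive factors, given by (4). Every composition of these factors has closed-form messages and a closed-form variational bound, with or without mean-field factorization.

The classification concerns Gaussian and Gamma beliefs in a language that contains the exponential link. A language without that link could admit other factors, such as the one with energy $e^{-\gamma}$. For Liouvillian formulas we have classified only a single Gaussian port.

## Appendix A: Differential Fields

Let $\Omega$ be the field of formal Puiseux series over $\mathbb C$ in $t-t_0$, with $\partial=d/dt$. It is algebraically closed, and its field of constants is $\mathbb C$. A bar denotes algebraic closure in $\Omega$. The tower defining a Liouvillian function embeds in $\Omega$ by expansion at a point $t_0\in\mathbb Q(i)$ of its disc.

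### A.1 Cited results

**Liouville** (see Ritt, 1948). Let $Q_k$ be nonconstant polynomials, distinct modulo constants, and let $P_k$ be polynomials. If $\sum_kP_ke^{Q_k}$ has an elementary antiderivative, then each equation $R'+Q_k'R=P_k$ has a rational solution. Such a solution has no poles, so an elementary antiderivative of a member of $\mathcal E_1$ lies in $\mathcal E_1$.

**Ostrowski** (1946). Let $K\supseteq\mathbb C$ be a $\partial$-stable subfield of $\Omega$. If elements of $\Omega$ with derivatives in $K$ are algebraically dependent over $K$, then a nontrivial $\mathbb C$-linear combination of them lies in $K$.

**Singer** (1981). If a homogeneous linear differential equation over such a field $K$ has a nonzero solution in a Liouvillian extension of $K$, then it has a nonzero solution whose logarithmic derivative is algebraic over $K$.

### A.2 Generic points

Take countably many analytic functions on a connected open subset of $\mathbb R^p$. A point is *generic* for them if evaluation at that point is injective on the ring they generate over $\mathbb Q(i)$. The other points lie in countably many zero sets of nonzero analytic functions. They form a null set, which is countable when $p=1$.

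### A.3 Orders of derivatives

Let $K\supseteq\mathbb C$ be algebraically closed and $\partial$-stable. Let $\theta\in\Omega\setminus K$ be *primitive* ($\partial\theta\in K$) or *exponential* ($\partial\theta/\theta\in K$).

At a point $s\in K$ put $\varpi=\theta-s$, and at $s=\infty$ put $\varpi=1/\theta$. Elements of $\overline{K(\theta)}$ have Puiseux expansions in $\varpi$ with coefficients in $K$. Derivations act on these term by term, because they extend uniquely to algebraic extensions. Write $\nu$ for the order of an expansion. Statements about a point refer to every branch above it.

The point $\infty$ is *special*, and so is $0$ when $\theta$ is exponential. All other points are *ordinary*. At special points $\partial$ does not lower orders.

**Lemma 1.** *Let $b\ne0$ have order $\rho\ne0$. Then $\nu(\partial b)=\rho-1$ at an ordinary point. At a special point, $\nu(\partial b)=\rho$ if $\theta$ is exponential, and $\nu(\partial b)\le\rho+1$ if $\theta$ is primitive.*

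*Proof.* At an ordinary point, $\partial\varpi\in K[\varpi]$ has nonzero constant term. Otherwise $\theta-s$ or $\theta/s$ would be constant, forcing $\theta\in K$. This gives the first claim.

Write $b=c\varpi^\rho\exp\big(\sum_{\kappa>0}\ell_\kappa\varpi^\kappa\big)$ with $c,\ell_\kappa\in K$. At a special point with $\theta$ exponential, $\partial b/b$ has constant term $\partial c/c\pm\rho\,\partial\theta/\theta$. If this vanished, a power of $c\theta^{\pm\rho}$ would be constant, which is impossible.

At the special point with $\theta$ primitive, the coefficient of $\varpi$ in $\partial b/b$ is $\partial(\ell_1-\rho\theta)$. It is nonzero because $\theta\notin K$. ∎

## Appendix B: One Gaussian Port

Let $\mathcal D$ be the space of distributions $T$ such that $e^{-\epsilon|\xi|^2}T$ is tempered for every $\epsilon>0$. It contains the moderate functions and is stable under differential operators with polynomial coefficients.

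Let $G$ denote averaging against $\mathcal N(m,D)$, with $D=\operatorname{diag}(v)$. Up to a nonvanishing factor, $GT$ is the two-sided Laplace transform of $e^{-\xi^\top D^{-1}\xi/2}T$. So $GT$ is entire in $m$ and analytic in $v$, and $G$ is injective on $\mathcal D$. Moreover,

$$\nabla GT=G\nabla T,\qquad m\,GT=G\big((\xi-D\nabla)T\big),\qquad 2\partial_{v_i}GT=\partial_{m_i}^2GT. \tag{7}$$

### B.1 The heat equation at a single variance

Assume condition (a) of Proposition 1. Choose $v$ at which $U(\cdot,v)$ is Liouvillian and which is generic for the functions $v\mapsto\partial_m^kU(t_0,v)$, for $k\ge0$ and $t_0\in\mathbb Q(i)$.

By (7), the ring generated by these functions is stable under $2\,d/dv$. Evaluation therefore transports $2\,d/dv$ to a derivation $\delta$ of a countable subfield $k_0\subset\mathbb C$. Embed $(k_0,\delta)$ in a differentially closed field of continuum cardinality. As a field, it is isomorphic to $\mathbb C$ over $k_0$. Thus $\delta$ extends to $\mathbb C$ so that every matrix equation $\delta Y=-YM$ over $\mathbb C$ has an invertible solution.

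Let $\delta$ act on $\Omega$ coefficientwise. Then $\delta$ commutes with $\partial$, $\delta t=0$, and $\delta U=\partial^2U$.

Call $u\in\Omega$ *caloric* if $\delta u=\partial^2u$. For nonzero caloric $u$, the logarithmic derivative $w=\partial u/u$ satisfies Burgers' equation

$$\delta w=\partial^2w+\partial(w^2). \tag{8}$$

A *ladder* is a product of operators $c(\partial-at-b)$, with $a,b,c\in\mathbb C$ and $c\ne0$, each commuting with $\delta-\partial^2$. A subfield $K\supseteq\mathbb C(t)$ of $\Omega$ is *good* if it is algebraically closed and stable under $\partial$ and $\delta$, and every nonzero caloric $u$ with $\partial u/u\in K$ is annihilated by a ladder. We show that every Liouvillian tower lies in a good field.

### B.2 Climbing the tower

Say that $\theta$ is *compatible* with $K$ if $\partial\theta,\delta\theta\in K$, or if $\partial\theta/\theta,\delta\theta/\theta\in K$.

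**Lemma 2.** *Let $K\supseteq\mathbb C$ be algebraically closed and stable under $\partial$ and $\delta$. Let $\theta\notin K$ be compatible with $K$, and let $w\in\overline{K(\theta)}$ satisfy (8). After replacing an exponential $\theta$ by a root of itself, we have $w=\partial P/P+w_0$ with $0\ne P\in K[\theta]$, where:*

1. *if $t\in K$, then $w_0\in K$;*
2. *if $K=\mathbb C$ and $\theta=t$, then $w_0=at+b$ with $a,b\in\mathbb C$, $\delta a=2a^2$ and $\delta b=2ab$.*

*Proof.* Consider an ordinary point, and let $g\ne0$ be the constant term of $\partial\varpi$. Suppose $r=\nu(w)<0$. The two terms on the right of (8) have orders $r-2$ and $2r-1$, while $\nu(\delta w)\ge r-1$. Their leading terms must cancel. This forces $r=-1$, with leading coefficient $g$.

In all cases, then, $w=\varepsilon g/\varpi+(\text{terms of order}>-1)$ with $\varepsilon\in\{0,1\}$. Suppose $c\varpi^\rho$ is the first nonzero term with a nonintegral exponent. The coefficient of $\varpi^{\rho-2}$ in (8) gives

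$$0=cg^2(\rho-1)(\rho+2\varepsilon),$$

which is impossible.

So $K(\theta,w)/K(\theta)$ is ramified only at special points. By the Riemann–Hurwitz formula it is trivial for primitive $\theta$, and it is generated by a root of $\theta$ for exponential $\theta$. After the stated replacement, $w\in K(\theta)$. Let $P=\prod(\theta-s)$, taken over the ordinary poles $s$ of $w$. Then $w_0=w-\partial P/P$ has no ordinary poles, and $\partial P/P$ is regular at special points.

At a special point neither derivation lowers orders, so (8) gives $\nu(\partial(w^2))\ge\nu(w)$. By Lemma 1, $w$ has no pole there if $\theta$ is exponential, and at most a simple pole if $\theta$ is primitive. If $w$ has no special pole, then $w_0\in K$.

Otherwise $\theta$ is primitive and $w=a\theta+b+O(\theta^{-1})$ with $a\ne0$. The coefficients of $\theta^2$ and $\theta$ in (8) give

$$\partial a=0,\qquad \delta a=2a\,\partial(a\theta+b).$$

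Hence $a\theta+b-t\,\delta a/(2a)$ is a constant. If $t\in K$, this contradicts $\theta\notin K$, which proves the first case. In the second case we have $w_0=at+b$, and comparing polynomial parts in (8) gives the two equations. ∎

**Lemma 3.** *The field $\overline{\mathbb C(t)}$ is good. If $K$ is good and $\theta\notin K$ is compatible with $K$, then $\overline{K(\theta)}$ is good.*

*Proof.* Let $u\ne0$ be caloric with $w=\partial u/u$ in the field in question. By Lemma 2, $u=Pu_0$ with $\partial u_0=w_0u_0$.

For the first claim, the equations for $a$ and $b$ give

$$[\delta-\partial^2,\ \partial-at-b]=2a(\partial-at-b).$$

Put $B=c(\partial-at-b)$, with $c=1/a$ if $a\ne0$ and $c=1$ otherwise. Then $\delta c=-2ac$, so $B$ is a ladder. Since $B(Pu_0)=c(\partial P)u_0$, a power of $B$ annihilates $u$.

For the second claim, consider

$$h=\delta u_0/u_0=\partial w+w^2-\delta P/P\in K(\theta).$$

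It is regular at special points. It has no ordinary pole, by Lemma 1 and $\partial h=\delta w_0\in K$. Thus $h\in K$, and $Ku_0$ is stable under both derivations.

We show by induction on the degree in $\theta$ that every caloric element $\tilde u=(p_n\theta^n+\dots+p_0)u_0$ of $K[\theta]u_0$, with $p_n\ne0$, is annihilated by a ladder. Put $y=p_nu_0$ if $\theta$ is primitive, and $y=p_n\theta^nu_0$ if $\theta$ is exponential. The coefficient of $\theta^n$ in the heat equation shows that $y$ is caloric. Also $\partial y/y\in K$. Since $K$ is good, a ladder $B$ annihilates $y$. Then $B\tilde u$ is caloric, and it is zero or has smaller degree. ∎

**Lemma 4.** *Every Liouvillian tower in $\Omega$ is contained in a good field.*

*Proof.* Start from $\overline{\mathbb C(t)}$, and suppose the tower so far lies in a good field $K$. An algebraic step stays in $K$. For $\theta=e^f$ with $f\in K$, the element $\delta\theta/\theta-\delta f$ is killed by $\partial$. So $\theta$ is compatible and Lemma 3 applies.

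For an antiderivative step, let $\Pi=\{\theta\in\Omega:\partial\theta\in K\}$. This set is stable under $\delta$. It suffices to show that $\overline{K(\Pi)}$ is good.

Let $u\ne0$ be caloric with $w=\partial u/u\in\overline{K(\Pi)}$, and put $L=\overline{K(w,\partial w,\dots)}$. This field has finite transcendence degree over $K$, and it is $\delta$-stable by (8). By Ostrowski's theorem over $K$, the $\mathbb C$-space $(\Pi\cap L)/K$ has a finite basis $\theta_1,\dots,\theta_r$, and this basis is algebraically independent over $K$.

Extend it to a basis of $\Pi/K$. By Ostrowski's theorem over $L$, the added elements are algebraically independent over $L$. Since $L\subseteq\overline{K(\Pi)}$, it follows that $L=\overline{K(\theta_1,\dots,\theta_r)}$.

The vector $\boldsymbol\theta=(\theta_i)$ satisfies $\delta\boldsymbol\theta\equiv M\boldsymbol\theta$ modulo $K$, for a complex matrix $M$. Replace it by $Y\boldsymbol\theta$, where $Y$ is invertible and $\delta Y=-YM$. Now every $\delta\theta_i$ lies in $K$. Applying Lemma 3 $r$ times shows that $L$ is good, so a ladder annihilates $u$. ∎

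### B.3 Proof of Proposition 1

Assume (a). By Lemma 4, a ladder annihilates $U(\cdot,v)$ at the chosen variance. By (7) and injectivity of $G$, the corresponding product of the nonzero operators $(1+av)\partial_x-ax-b$ annihilates $V$. This is (b).

Assume (b). For every $v$, (7) shows that $U(\cdot,v)$ is annihilated by the product of the nonzero operators $(p+qv)\partial_m+qm+r$. Inverting one factor takes a quadrature or a division, which proves (c). Clearly (c) implies (a).

For all but finitely many $v$, each of these factors is a nonzero constant or a multiple of $\partial_m-Q'$ with $\deg Q\le2$. If $u$ is elementary and $(\partial_m-Q')u\in\mathcal E_1$, then Liouville's theorem applied to $ue^{-Q}$ gives $u\in\mathcal E_1$. If $U(\cdot,v)$ is elementary, so are its images under the partial products. Removing the factors one at a time from the left gives $U(\cdot,v)\in\mathcal E_1$. ∎

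## Appendix C: Several Gaussian Ports

**Proposition 2.** *Let $V$ be moderate on $\mathbb R^n$, and let $U=GV$. Suppose that, for each $i$, $U$ is elementary in $m_i$ for almost every value of the other means and the variances. Then $V\in\mathcal E_n^+$.*

*Proof.* **Step 1: the exponents are jointly quadratic.** Fix $i$. Write $t=m_i$, and let $y$ collect the other means. The average of $V$ over the other coordinates is moderate. By Proposition 1 and Fubini's theorem, there is a point $(y,v)$, generic for the functions $\partial_t^kU|_{t=0}$, at which

$$U=\sum_jP_j(t)\exp(a_jt^2+b_jt). \tag{9}$$

Comparing Taylor coefficients turns (9) into polynomial equations in finitely many unknowns: the $a_j$, the $b_j$ and the coefficients of the $P_j$. These equations have a complex solution. By the Nullstellensatz they have a solution algebraic over the field generated by the Taylor coefficients.

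By genericity, (9) then holds identically in $(y,v)$, with coefficients algebraic over the field of quotients of analytic functions. Such coefficients are analytic near almost every point. Merge equal exponents and discard zero terms.

By linear independence of the exponentials, each term of (9) separately satisfies the heat equation in each other mean $y_l$ and its variance $v_l$. If $P_j$ has degree $d$, the coefficient of $t^{d+4}$ in this equation gives $\partial_{y_l}a_j=0$. The coefficient of $t^{d+2}$ then gives

$$(\partial_{y_l}b_j)^2=2\,\partial_{v_l}a_j .$$

So $a_j$ is independent of $y$, and $b_j$ is affine in $y$.

Now fix a vector $v$ for which, for every $i$, this representation holds on an open set of $y$. Almost every $v$ will do. For each $i$ we obtain

$$U=\sum_lp_l(y)\,m_i^{k_l}e^{Q_l(m)}, \tag{10}$$

where the pairs $(k_l,Q_l)$ are distinct and each $Q_l$ is a polynomial of degree at most two that vanishes at $m_i=0$.

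The Wronskian in $m_i$ of the functions $m_i^{k_l}e^{Q_l}$ is a nonzero polynomial times $\prod_le^{Q_l}$. Cramer's rule gives

$$p_l(y)=e^{-Q_l(m)}\sum_kR_{lk}(m)\,\partial_{m_i}^kU(m) \tag{11}$$

with finitely many rational functions $R_{lk}$. So the $p_l$ extend meromorphically to $\mathbb C^{n-1}$, and (10) holds globally.

**Step 2: $U\in\mathcal E_n$.** We show by induction on $n$ that any entire function with a representation (10) for every $i$, with meromorphic $p_l$, lies in $\mathcal E_n$. For $n=1$ there is nothing to prove.

The hypothesis passes to partial derivatives. For all but countably many $c$, it also passes to their restrictions to $m_1=c$. By induction these restrictions lie in $\mathcal E_{n-1}$. Evaluate (11) for $i=1$ at such a $c$, chosen so that no denominator vanishes identically, and substitute in (10). This gives

$$U=\sum_jR_je^{Q_j},$$

with rational $R_j$ and distinct polynomials $Q_j$ of degree at most two without constant term.

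To see that the $R_j$ are polynomials, fix $i$ and put $Q_j^0=Q_j|_{m_i=0}$. Group the terms by $Q_j-Q_j^0$. Comparison with (10) shows that within each group $\sum_jR_je^{Q_j^0}$ is a polynomial in $m_i$. A high power of $\partial_{m_i}$ kills this sum. It therefore kills each $R_j$, by independence of the $e^{Q_j^0}$. So each $R_j$ is polynomial in every variable, and $U\in\mathcal E_n$.

**Step 3: from $U$ to $V$.** Write $U=\sum_jP_je^{Q_j}$ as in (1), and fix $j$. For $l\ne j$, choose $i$ with $\partial_i(Q_j-Q_l)\ne0$. A power of $\partial_i-\partial_iQ_l$ kills the $l$-th term, and by comparison of degrees it acts injectively on $\mathbb C[m]e^{Q_j}$. After removing all other terms in this way, the operators $\partial_i-\partial_iQ_j$ reduce the remaining polynomial to a nonzero constant.

Thus a differential operator with polynomial coefficients takes $U$ to $e^{Q_j}$. By (7), $e^{Q_j}=GT_j$ for some $T_j\in\mathcal D$. Injectivity of $G$ gives

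$$V=\sum_jP_j(\xi-D\nabla)\,T_j,\qquad \big((I-A_jD)\nabla+A_j\xi-b_j\big)T_j=0 .$$

If $I-A_jD$ is singular, take $c\ne0$ with $c^\top(I-A_jD)=0$. Then $(c^\top A_j\xi-c^\top b_j)T_j=0$ and $c^\top A_j=c^\top D^{-1}\ne0$. So $T_j$ is supported in a hyperplane.

If $I-A_jD$ is invertible, the first-order system shows that $T_j$ is a nonzero multiple of $e^{\tilde Q}$ with $\deg\tilde Q\le2$. Moreover, $\operatorname{Re}\tilde Q$ is concave. Otherwise it would grow quadratically along a ray. Testing against $e^{-i\operatorname{Im}\tilde Q}$ times a bump translated along that ray would then contradict $T_j\in\mathcal D$.

Hence $V$ agrees with an element of $\mathcal E_n^+$ off finitely many hyperplanes. Since $V$ is a locally integrable function, the two agree almost everywhere. ∎

## Appendix D: Gamma Ports

For Gamma beliefs, a shift of the shape takes the place of the heat equation. It produces iterated antiderivatives, which the next lemma controls.

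**Lemma 5.** *Let $W\in\Omega$ be nonzero and Liouvillian, and put $L=\mathbb C(t,W,\partial W,\dots)$. Suppose $L$ contains a sequence $W_0=W,W_1,W_2,\dots$ with $\partial W_{k+1}=W_k$. Then $W$ satisfies a nonzero homogeneous linear differential equation over $\mathbb C(t)$.*

*Proof.* Let $K_0=\overline{\mathbb C(t)}\subset\dots\subset K_N$ be the distinct algebraic closures of the fields in the tower. We show by downward induction that the $W_k$ span a finite-dimensional space over $K_i$. This is clear for $i=N$. Assume it for $K'=K_i=\overline{K(\theta)}$, where $K=K_{i-1}$.

For large $k$, the element $y=W_k$ satisfies a linear equation over $K'$, and the $K'$-span $S$ of $y$ and its derivatives contains the whole sequence. Repeated use of Singer's theorem factors its minimal monic operator as $(\partial-w_1)\cdots(\partial-w_r)$, with $w_l\in K'$. Put $e_r=y$ and $e_{l-1}=(\partial-w_l)e_l$. Then $e_1,\dots,e_r$ is a basis of $S$, and $e_0=0$.

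The elements

$$Z_j=\sum_{l=0}^j(-1)^l(\partial^lt^j)\,W_{l+1}\qquad(j\ge0)$$

satisfy $\partial Z_j=t^jW$ and have the same $K$-span as $W_1,W_2,\dots$. Write $Z_j=\sum_la_{j,l}e_l$ and $W=\sum_lc_le_l$. Then

$$\partial a_{j,l}+w_la_{j,l}=t^jc_l-a_{j,l+1},\qquad a_{j,r+1}=0. \tag{12}$$

All these coefficients lie in one finite extension $F$ of $K(\theta)$. To see this, let $E$ be generated over $K(\theta)$ by $L$, the $e_l$ and the $w_l$. It is finitely generated, so $F=E\cap K'$ is finite over $K(\theta)$. The fields $E$ and $K'$ are linearly disjoint over $F$, which places the coordinates of $Z_j$ and $W$ in $F$.

Fix a place of $F/K$. By Lemma 1, any $b$ of nonzero order has $\nu(\partial b/b)\le1$. Taking ratios shows that the elements $a\ne0$ with $\nu(\partial a+w_la)>\nu(a)+1$ all have the same order. Since $\nu(t^j)=0$, downward induction on $l$ in (12) bounds $\nu(a_{j,l})$ below, uniformly in $j$.

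All but finitely many places are ordinary and are not poles of any $w_l$ or $c_l$. At those places, Lemma 1 and the same induction give $\nu(a_{j,l})\ge0$. The $a_{j,l}$ therefore lie in a single Riemann–Roch space, which is finite-dimensional over $K$. This completes the induction.

At $i=0$ we find that some $W_k$ satisfies a linear equation with algebraic coefficients. Its derivatives, which include those of $W$, then span a finite-dimensional space over $\mathbb C(t)$. ∎

**Proposition 3.** *Let $h\in\mathcal E_1^+$. If $\mathbb E_{\mathcal G(\alpha,\beta)}[h(\log\gamma)]$ is Liouvillian in $\beta$ for almost every large $\alpha$, then every exponent of $h$ is linear.*

*Proof.* We have $|h(z)|\le Ce^{c|z|}$ for some $C$ and $c$. So

$$W(\alpha,t)=\int_0^\infty\gamma^{\alpha-1}e^{-t\gamma}h(\log\gamma)\,d\gamma$$

is analytic for $\alpha>c$ and $\operatorname{Re}t>0$. It equals $\Gamma(\alpha)t^{-\alpha}$ times the Gamma average at rate $t$, and $W(\alpha+1,t)=-\partial_tW(\alpha,t)$.

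Consider the functions $\alpha\mapsto\partial_t^kW(\alpha,t_0)$, for $k\ge0$ and $t_0\in\mathbb Q(i)$ with $\operatorname{Re}t_0>0$. Choose $\alpha$ such that $\alpha$ and $\alpha+1$ are both generic for them and $W=W(\alpha,\cdot)$ is Liouvillian. We may assume $h\ne0$, so that $W\ne0$.

Sending values at $\alpha$ to values at $\alpha+1$ defines an isomorphism between two countable subfields of $\mathbb C$. It fixes $\mathbb Q(i)$ and extends to a field automorphism $\sigma$ of $\mathbb C$. Acting coefficientwise on $\Omega$, $\sigma$ fixes $t$, commutes with $\partial$, and satisfies $\sigma W=-\partial W$.

Put $W_k=(-1)^k\sigma^{-k}W$, so that $\partial W_{k+1}=W_k$. With $L$ as in Lemma 5, the field $\sigma^{-k}L=\mathbb C(t,W_k,\partial W_k,\dots)$ contains $L$. The two fields have the same finite transcendence degree over $\mathbb C(t)$, so $W_k$ is algebraic over $L$. An algebraic element whose derivative lies in $L$ differs from its normalized trace by a constant, and hence lies in $L$. By induction every $W_k$ lies in $L$.

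Lemma 5 now gives a linear differential equation for $W$ with polynomial coefficients. Inverting the Laplace transform gives one for $\gamma^{\alpha-1}h(\log\gamma)$ on $(0,\infty)$. Thus the entire function $h(z)$ satisfies a nonzero linear differential equation whose coefficients are polynomials in $e^z$.

The translates $h(z+2\pi ik)$, $k\in\mathbb Z$, solve the same equation. They therefore span a finite-dimensional subspace of $\mathcal E_1$, in which only finitely many exponents occur. An exponent $az^2+bz$ of $h$ contributes the exponent $az^2+(b+4\pi ika)z$ to the $k$-th translate. These are finitely many only if $a=0$. ∎
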